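# AN EXACT FORM OF THE UNIFIED SEPARATION THEOREM UNDER A PALAIS–SMALE CONDITION, AND ITS NECESSITY FOR CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unified separation theorem of Zheng and Ng attaches to finitely many closed sets with empty intersection normal vectors whose sum is small. We study when the sum can be made zero without compactness. Suppose that the nonintersect index is positive. Then this is possible with Fréchet normals in an Asplund space if all but one of the sets satisfy a Palais–Smale condition. It is possible with Clarke normals in any Banach space if all but one of the sets are bounded, convex, and have Rolewicz's property (α). Both results come from theorems relative to a closed subspace, which reduce to those of Zheng and Ng for the zero subspace. Conversely, in dimension at least two, a proper closed convex set that can be separated exactly, at almost nearest points, from every closed set at positive distance must be bounded and have property (α). We deduce an exact multiplier rule for approximate Pareto solutions of Lipschitz problems with an active constraint set of this kind.

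## 1. Introduction

A separating hyperplane gives one functional that serves two convex sets at once. Its nonconvex substitutes give one normal for each set, and these normals cancel only approximately. This paper asks when they can be made to cancel exactly.

Throughout, $X$ is a real Banach space, $A_1,\dots,A_n$ $(n\ge2)$ are nonempty closed subsets of $X$, and $1\le p,q\le\infty$ are conjugate exponents. Powers of $X$ carry the $\ell_p$-norm and powers of $X^*$ the $\ell_q$-norm. Put
$$\Omega:=A_1\times\dots\times A_n,\qquad g(x):=\|(x_1-x_n,\dots,x_{n-1}-x_n)\|,\qquad \gamma_p:=\inf_\Omega g .$$
The number $\gamma_p$ is the nonintersect index. With $N_c$ and $\hat N$ denoting the Clarke and Fréchet normal cones, Zheng and Ng [15, Theorems 3.1 and 3.4] proved the following.

**THEOREM A.** *Let $\bigcap_iA_i=\emptyset$, let $\varepsilon,\lambda>0$, and let $a\in\Omega$ satisfy $g(a)<\gamma_p+\varepsilon$. Then there exist $\bar a\in\Omega$, $a_i^*\in X^*$, and $b_i^*\in N_c(A_i,\bar a_i)$ such that*
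$$\|\bar a-a\|<\lambda,\quad \|(a_1^*,\dots,a_{n-1}^*)\|=1,\quad \sum_{i=1}^na_i^*=0,\quad \|a^*-b^*\|<\frac\varepsilon\lambda,$$
*and $\sum_{i<n}\langle a_i^*,\bar a_n-\bar a_i\rangle=g(\bar a)$. If $X$ is Asplund and $\rho\in(0,1)$, one can take $b_i^*\in\hat N(A_i,\bar a_i)$, with the last equality weakened to "$\ge\rho g(\bar a)$".*

Theorem A has been refined in [4], extended to general product norms in [6], and applied along possibly unbounded sequences in [7, 8]. These statements retain an error in the sum of the normals. The closest error-free results that we know concern Asplund spaces. Zheng, Yang, and Zou [16] remove the error when one of the sets is compact. Bui and Kruger [3, Proposition 2 and Corollary 2] treat two sets whose difference is closed. These hypotheses can fail even when one set is a Hilbert ball. Indeed, $A=\{e_1+(1+1/k)e_k:k\ge2\}$ is at positive distance from the unit ball $C$ of $\ell_2$, but $e_1\in\operatorname{cl}(A-C)\setminus(A-C)$.

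In section 3 we add to Theorem A the conclusion that $\sum_ib_i^*$ vanishes on a prescribed closed subspace $F$, allowing a common translation of the points along $F$. The hypotheses are a disjointness condition and a properness or Palais–Smale condition, all relative to $F$. For $F=\{0\}$ they amount to $\bigcap_iA_i=\emptyset$, and Theorem A is recovered with its constants. For $F=X$ and $\gamma_p>0$ we obtain exact separation in two noncompact situations:

- $X$ is Asplund, and all but one of the sets satisfy a Palais–Smale condition. No convexity is needed, and the normals are Fréchet normals.
- $X$ is arbitrary, and all but one of the sets are bounded, convex, and have property (α). The normals are Clarke normals.

Property (α) means that every maximizing sequence of a nonzero functional has a norm convergent subsequence. For arbitrary closed sets with $\gamma_p>0$ in an Asplund space, we also show that one fixed separating tuple works with errors tending to zero.

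Section 4 proves the converse for convex sets. If $\dim X\ge2$, a closed convex set $C\ne X$ admits exact separation, at almost nearest points, from every closed set at positive distance *if and only if* $C$ is bounded and has property (α). Section 5 gives an application to vector optimization.

Two ideas are borrowed. The passage to a difference set, which here becomes a quotient, appears in [3]. The use of a Fréchet subgradient to make a minimizing sequence maximize a fixed functional comes from work on nearest points by Lau [13] and Borwein and Fitzpatrick [1].

## 2. Preliminaries

We write $B_X$ for the closed unit ball, $B(x,r)$ for an open ball, and $F^\perp$ for the annihilator of a subspace $F$. For a closed set $A$ and $a\in A$,
$$\hat N(A,a):=\Big\{x^*\in X^*:\limsup_{A\ni x\to a}\frac{\langle x^*,x-a\rangle}{\|x-a\|}\le0\Big\}.$$
The Clarke tangent cone $T_c(A,a)$ consists of all $v$ such that, whenever $A\ni a_k\to a$ and $t_k\downarrow0$, there are $v_k\to v$ with $a_k+t_kv_k\in A$. Its polar is $N_c(A,a)$, and $\hat N\subset N_c$. For both cones, the normal cone to a product is the product of the normal cones. For convex sets both equal the cone $N$ of convex analysis. The symbols $\partial$ and $\partial_c$ denote the convex and Clarke subdifferentials.

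We use the following known results.

**LEMMA 2.1** (see [5, section 2.4] and [14, Theorem 2.33]). *Let $x_0$ be a local minimizer of a Lipschitz convex function $h$ over a closed subset $S$ of a Banach space $Z$.*

(a) $0\in\partial h(x_0)+N_c(S,x_0)$.

(b) *If $Z$ is Asplund and $\beta>0$, then $0\in\partial h(x')+\hat N(S,x)+\beta B_{Z^*}$ for some $x\in S\cap B(x_0,\beta)$ and $x'\in B(x_0,\beta)$.*

**LEMMA 2.2** (Ekeland; Borwein–Preiss; see [2, section 2.1 and Theorem 2.5.2]). *Let $\phi$ be continuous and bounded below on a closed subset $S$ of a Banach space $Z$. Let $z_0\in S$ satisfy $\phi(z_0)<\inf_S\phi+\eta$.*

(a) *For each $\lambda>0$, some $\bar z\in S\cap B(z_0,\lambda)$ minimizes $\phi+\frac\eta\lambda\|\cdot-\bar z\|$ over $S$.*

(b) *Let $\nu:Z\to[0,\infty)$ be continuous and even, with $\nu(0)=0$, and suppose that $\nu(w_k)\to0$ implies $w_k\to0$. Given $\mu_j>0$ $(j\ge0)$, there are $\bar z,z_1,z_2,\ldots\in S$ such that $\nu(\bar z-z_j)\le\eta/(2^j\mu_0)$ for all $j\ge0$ and $\bar z$ minimizes $\phi+\sum_{j\ge0}\mu_j\nu(\cdot-z_j)$ over $S$.*

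**LEMMA 2.3** (see [9, 10]). (a) *Finite products and quotients of Asplund spaces are Asplund.*

(b) (James) *A bounded closed convex set on which every continuous linear functional attains its supremum is weakly compact.*

(c) *If $K$ is a weakly compact subset of a Banach space $Z$, there are a reflexive space $Y$ with Fréchet differentiable norm and a bounded linear operator $T:Y\to Z$ such that $K\subset T(B_Y)$.*

Part (c) combines the Davis–Figiel–Johnson–Pełczyński factorization with Troyanski's renorming theorem.

## 3. Exact separation results

Let $F$ be a closed subspace of $X$. A sequence *converges modulo $F$* if its image in $X/F$ converges.

**DEFINITION 3.1.** (a) A closed set $A$ is *$F$-proper* if every sequence in $A$ that converges modulo $F$ has a convergent subsequence.

(b) $A$ satisfies $(\mathrm{PS})_F$ if this is required only of those sequences $\{x_k\}$ for which, in addition,
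$$d(x^*,\hat N(A,x_k))\to0\quad\text{for some }x^*\ne0 .$$
We abbreviate $(\mathrm{PS})_X$ to (PS).

(c) $A_1,\dots,A_n$ are *$F$-disjoint* if $\inf_{u\in F}\max_i d(x+u,A_i)>0$ for every $x\in X$.

Every closed set is $\{0\}$-proper, and the $X$-proper sets are the compact ones. The sets are $\{0\}$-disjoint exactly when $\bigcap_iA_i=\emptyset$, and $X$-disjoint exactly when $\gamma_p>0$.

If one of the sets is $F$-proper, then empty intersection implies $F$-disjointness. Indeed, suppose that $x_i^k\in A_i$, $u_k\in F$, and $x_i^k-u_k\to x$ for all $i$. Properness makes a subsequence of $\{u_k\}$ converge to some $u$, and then $x+u\in\bigcap_iA_i$.

**LEMMA 3.2.** *A bounded closed convex set $C$ satisfies $(\mathrm{PS})_F$ if and only if every sequence in $C$ that converges modulo $F$ and is maximizing for some $x^*\ne0$ has a convergent subsequence.*

*Proof.* For $x\in C$ we have
$$\sup_Cx^*-\langle x^*,x\rangle\le d(x^*,N(C,x))\operatorname{diam}C,$$
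which gives the "if" part. Conversely, let $\{x_k\}$ be maximizing for $x^*$. Lemmas 2.2(a) and 2.1(a), applied to $-x^*$, give $x_k'\in C$ with $\|x_k'-x_k\|\to0$ and $d(x^*,N(C,x_k'))\to0$. Now apply $(\mathrm{PS})_F$ to $\{x_k'\}$. □

Thus, for bounded closed convex sets, (PS) is Rolewicz's *property* (α) (see [12]), in the sequential form given in section 1. Such sets are weakly compact by Lemma 2.3(b).

*Examples.* 1. Compact sets and $X$ itself satisfy (PS). So do finite unions of (PS) sets, because a Fréchet normal to a union is normal to each member containing the point.

2. By James's theorem and weak sequential compactness, $B_Y$ has property (α) if and only if $Y$ is reflexive and has the Kadec–Klee property (weak and norm convergence of sequences agree on the unit sphere). In that case $T(B_Y)$ has property (α) for every bounded operator $T:Y\to X$ with dense range, since $T^*$ is injective. One example is the unit ball of $L^2[0,1]$ as a subset of $L^1[0,1]$. It is noncompact, has empty interior, and lies in a non-Asplund space.

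3. Let $X$ be reflexive and $\phi\in C^1(X)$. Suppose that $\phi^{-1}(0)$ is bounded and that $\phi'$ is bounded and nonzero on it. Suppose also that $\phi'$ is of type $(S)_+$, that is, $x_k\rightharpoonup x$ and $\limsup\langle\phi'(x_k),x_k-x\rangle\le0$ imply $x_k\to x$. Then the possibly nonconvex sets $\{\phi=0\}$, $\{\phi\le0\}$, and $\{\phi\ge0\}$ satisfy (PS). Indeed, their nonzero normals have the form $t\phi'(x)$ with $\phi(x)=0$. If $t_k\phi'(x_k)\to x^*\ne0$, then along a subsequence $\phi'(x_k)$ converges in norm and $x_k$ converges weakly, so $(S)_+$ applies.

The theorems of this section share the following assumption.

**(S)** *The sets $A_1,\dots,A_n$ are $F$-disjoint, $\varepsilon,\lambda>0$, $\rho\in(0,1)$, and $a\in\Omega$ satisfies $g(a)<\gamma_p+\varepsilon$.*

Their conclusions refer to the following properties of $\bar a\in\Omega$ and $a^*,b^*\in(X^*)^n$:

(i) $\inf_{u\in F}\|\bar a-a-(u,\dots,u)\|<\lambda$.

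(ii) $\|(a_1^*,\dots,a_{n-1}^*)\|=1$, $\ \sum_{i=1}^na_i^*=0$, and $\|a^*-b^*\|<\varepsilon/\lambda$.

(iii) $\rho\,g(\bar a)\le\sum_{i=1}^{n-1}\langle a_i^*,\bar a_n-\bar a_i\rangle$.

(iv) $\sum_{i=1}^nb_i^*\in F^\perp$.

We first carry out the part common to all the proofs. Assume (S). Let
$$Z:=X^n/\{(u,\dots,u):u\in F\},$$
let $Q:X^n\to Z$ be the quotient map, and put $D:=\operatorname{cl}Q(\Omega)$. The adjoint $Q^*$ is an isometry of $Z^*$ onto the space of tuples satisfying (iv). The formula $G(Qx):=g(x)$ defines a seminorm on $Z$ with $G\le n\|\cdot\|$ and $\inf_DG=\gamma_p$.

Suppose that $x^k\in\Omega$ and $Qx^k\to Qx$. Then there are $u_k\in F$ with $x_i^k-u_k\to x_i$ for all $i$. This has two consequences.

(Q1) Each $\{x_i^k\}$ converges modulo $F$. If one of these sequences has a convergent subsequence, then $\{x^k\}$ has a cluster point $\bar a\in\Omega$, and $Q\bar a=Qx$.

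(Q2) $G>0$ on $D$, because $x_1=\dots=x_n$ would contradict $F$-disjointness.

Choose $\varepsilon'\in(0,\varepsilon)$ with $g(a)<\gamma_p+\varepsilon'$, and put $\kappa:=\varepsilon'/\lambda$. By Lemma 2.2(a), there is $z_0\in D\cap B(Qa,\lambda)$ that minimizes
$$h:=G+\kappa\|\cdot-z_0\|$$
over $D$. Using (Q2), fix $\beta>0$ such that
$$\|z_0-Qa\|+\beta<\lambda,\qquad \kappa+\beta<\varepsilon/\lambda,\qquad 5n\beta<(1-\rho)G(z_0).\tag{3.1}$$
Call $z^*\in Z^*$ *admissible* if $-z^*\in\partial h(z')+\beta B_{Z^*}$ for some $z'\in B(z_0,\beta)$.

**LEMMA 3.3.** *Let $z^*$ be admissible, with corresponding point $z'$, and let $b^*:=Q^*z^*$. Then there is $a^*$ such that* (i)–(iv) *hold for every $\bar a\in\Omega$ with $\|Q\bar a-z_0\|<\beta$. If $Q\bar a=z'$, the right side of* (iii) *equals $g(\bar a)$. If $\lambda\ge n\varepsilon$, at least two components of $b^*$ are nonzero.*

*Proof.* Property (iv) is clear, and (i) follows from (3.1). The convex sum rule gives $w^*\in\partial G(z')$ with $\|z^*+w^*\|\le\kappa+\beta$. Put $a^*:=-Q^*w^*$. Then $\|a^*-b^*\|<\varepsilon/\lambda$.

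Since $G$ is a seminorm, $|w^*|\le G$ and
$$\langle w^*,z'\rangle=G(z')\ge G(z_0)-n\beta>0.$$
As $g$ vanishes on the diagonal of $X^n$, we get $\sum_ia_i^*=0$. Hence
$$\sum_{i<n}\langle a_i^*,x_n-x_i\rangle=\langle w^*,Qx\rangle\le g(x)\qquad\forall x\in X^n,$$
with equality when $Qx=z'$. The differences $x_n-x_i$ are arbitrary and $G(z')>0$, so $\|(a_1^*,\dots,a_{n-1}^*)\|=1$. This proves (ii) and the assertion about equality.

For $z:=Q\bar a$ we have
$$\langle w^*,z\rangle\ge G(z')-G(z-z')\ge G(z)-2G(z-z')\ge G(z)-4n\beta .$$
By (3.1), $(1-\rho)G(z)\ge(1-\rho)G(z_0)-n\beta>4n\beta$. This gives (iii).

Finally, suppose that $\lambda\ge n\varepsilon$ and $b_i^*=0$ for all $i\ne j$. Then $m:=\|(a_i^*)_{i\ne j}\|<1/n$. Since $\sum_ia_i^*=0$, we have $\|a_j^*\|\le(n-1)m$. Thus $1\le\|a^*\|\le nm<1$, a contradiction. □

The remaining difficulty is that a point of $D$ need not belong to $Q(\Omega)$. Outside Asplund spaces we overcome it by smoothing $h$ in the directions of a weakly compact set.

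**LEMMA 3.4.** *Let $K\subset Z$ be nonempty and weakly compact. There are a Lipschitz convex function $H$ on $Z$ and a minimizer $\bar z\in B(z_0,\beta)$ of $H$ over $D$ with the following property. For every $s^*\in\partial H(\bar z)$, the functional $-s^*$ is admissible and*
$$\omega(t):=\sup_{v\in K}\Big(\frac{H(\bar z+tv)-H(\bar z)}t-\langle s^*,v\rangle\Big)\to0\quad\text{as }t\downarrow0 .\tag{3.2}$$

*Proof.* Take $Y$ and $T$ from Lemma 2.3(c). Call a convex function $\phi$ on $Z$ *$T$-smooth* if $y\mapsto\phi(z+Ty)$ is Fréchet differentiable at $0$ for every $z$. For an $\ell$-Lipschitz convex $\phi$ and $\delta>0$, set
$$\phi_\delta(z):=\min_{y\in Y}\{\phi(z-Ty)+\|y\|^2/\delta\}.$$
By reflexivity the minimum is attained at some $y_z$. Comparison with $y=0$ gives $\|y_z\|\le\delta\ell\|T\|$. The function $\phi_\delta$ is convex and $\ell$-Lipschitz, and
$$\phi-\delta\ell^2\|T\|^2\le\phi_\delta\le\phi.$$
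Moreover,
$$\phi_\delta(z+w+Ty)\le\phi(z-Ty_z+w)+\|y_z+y\|^2/\delta\qquad\forall w\in Z,\ y\in Y,$$
with equality at $(w,y)=(0,0)$. Taking $y=0$ gives $\partial\phi_\delta(z)\subset\partial\phi(z-Ty_z)$. Taking $w=0$ shows that the continuous convex function $\phi_\delta(z+T\cdot)$ is touched from above at $0$ by a Fréchet differentiable function. Hence $\phi_\delta$ is $T$-smooth.

Let $\nu$ be the function obtained in this way from the norm of $Z$ with $\delta=1$. It satisfies the assumptions of Lemma 2.2(b), because $\nu(z)\le t$ implies $\|z\|\le t+\|T\|\sqrt t$.

Let $\ell$ be a Lipschitz constant of $h$. Apply Lemma 2.2(b) to $h_\delta$ on $D$ at $z_0$, with $\eta:=\delta(1+\ell^2\|T\|^2)$ and $\mu_j:=2^{-j-1}\beta$. We obtain a minimizer $\bar z$ over $D$ of
$$H:=h_\delta+\sum_{j\ge0}\mu_j\nu(\cdot-z_j),$$
with $\nu(\bar z-z_0)\le2\eta/\beta$. For small $\delta$, both $\bar z$ and $z':=\bar z-Ty_{\bar z}$ lie in $B(z_0,\beta)$, where $y_{\bar z}$ is a minimizer in the definition of $h_\delta(\bar z)$.

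The series converges at $\bar z$, hence everywhere, to a $\beta$-Lipschitz convex function. Therefore $\partial H(\bar z)\subset\partial h(z')+\beta B_{Z^*}$, which proves admissibility.

The partial sums are $T$-smooth, and the Lipschitz constants of the tails tend to zero. So $H$ is $T$-smooth. For $s^*\in\partial H(\bar z)$, the subgradient $T^*s^*$ of $H(\bar z+T\cdot)$ at $0$ is then its Fréchet derivative. Since $K\subset T(B_Y)$, (3.2) follows. □

**THEOREM 3.5.** *Let $X$ be any Banach space. Assume* (S) *and one of the following conditions:*

(a) *One of the sets is $F$-proper.*

(b) *$\lambda\ge n\varepsilon$, and all but at most one of the sets are convex, weakly compact, and satisfy $(\mathrm{PS})_F$.*

*Then there exist $\bar a\in\Omega$, $a_i^*\in X^*$, and $b_i^*\in N_c(A_i,\bar a_i)$ satisfying* (i)–(iv). *In case* (a), *the right side of* (iii) *can be made equal to $g(\bar a)$.*

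*Proof.* (a) By (Q1), $z_0=Q\bar a$ for some $\bar a\in\Omega$. This point minimizes $h\circ Q$ over $\Omega$. Lemma 2.1(a) and the convex chain rule give $z^*\in-\partial h(z_0)$ with $Q^*z^*\in N_c(\Omega,\bar a)$. Apply Lemma 3.3 with $z'=z_0$.

(b) Let $J$ consist of $n-1$ indices of sets having the stated properties. Let $\iota_j:X\to X^n$ be the $j$th coordinate embedding. Apply Lemma 3.4 to
$$K:=\bigcup_{j\in J}Q\iota_j(A_j-A_j).$$
Fix $s^*\in\partial H(\bar z)$ and put $y^*:=-Q^*s^*$. By Lemma 3.3, $y_j^*\ne0$ for some $j\in J$.

Choose $x^k\in\Omega$ with $Qx^k\to\bar z$, and let $L$ be a Lipschitz constant of $H$. For $c\in A_j$, put $v:=Q\iota_j(c-x_j^k)\in K$. By convexity of $A_j$, we have $Qx^k+tv\in D$ for $t\in(0,1]$. Hence
$$H(\bar z)\le H(Qx^k+tv)\le H(\bar z)-t\langle y_j^*,c-x_j^k\rangle+t\omega(t)+L\|Qx^k-\bar z\| .$$
It follows that
$$\limsup_{k\to\infty}\ \sup_{c\in A_j}\langle y_j^*,c-x_j^k\rangle\le\omega(t).$$
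Letting $t\downarrow0$, we see that $\{x_j^k\}$ is maximizing for $y_j^*$ on $A_j$. By Lemma 3.2 and (Q1), $\bar z=Q\bar a$ for some $\bar a\in\Omega$.

This point minimizes $H\circ Q$ over $\Omega$. Lemma 2.1(a) gives $z^*\in-\partial H(\bar z)$ with $Q^*z^*\in N_c(\Omega,\bar a)$. By Lemma 3.4, $z^*$ is admissible, and Lemma 3.3 finishes the proof. □

In Asplund spaces convexity is unnecessary. We begin with a result that needs no properness or Palais–Smale assumption. Its point is that $a^*$ and $b^*$ do not depend on $k$.

**THEOREM 3.6.** *Let $X$ be Asplund and assume* (S). *There exist $a^*,b^*\in(X^*)^n$ and a sequence $\{x^k\}\subset\Omega$ such that $\{Qx^k\}$ converges,* (i)–(iv) *hold with $\bar a=x^k$ for every $k$, and*
$$d(b_i^*,\hat N(A_i,x_i^k))\to0\qquad(i=1,\dots,n).\tag{3.3}$$
*Every cluster point $\bar a$ of $\{x^k\}$ satisfies* (i)–(iv) *and $b_i^*\in\hat N(A_i,\bar a_i)$ for all $i$.*

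*Proof.* The space $Z$ is Asplund. Lemma 2.1(b) gives $\bar z\in D\cap B(z_0,\beta)$ and an admissible $z^*\in\hat N(D,\bar z)$. Put $b^*:=Q^*z^*$, and take $a^*$ from Lemma 3.3.

For each $k$, choose $r_k\in(0,1/k)$ such that the convex function
$$\phi_k(x):=\tfrac1k\|Qx-\bar z\|-\langle z^*,Qx-\bar z\rangle$$
is nonnegative on the closed set $\Omega_k:=\{x\in\Omega:\|Qx-\bar z\|\le r_k\}$. This is possible because $z^*\in\hat N(D,\bar z)$.

Since $\bar z\in\operatorname{cl}Q(\Omega)$, there is $y\in\Omega$ with $\|Qy-\bar z\|<r_k/3$ and $\phi_k(y)<r_k/(3k)$. By Lemma 2.2(a), some $y'\in\Omega_k\cap B(y,r_k/3)$ minimizes $\phi_k+\frac1k\|\cdot-y'\|$ over $\Omega_k$. As $\|Qy'-\bar z\|<2r_k/3$, the point $y'$ is a local minimizer of this function over $\Omega$.

All subgradients of this function lie in $-b^*+\frac2kB_{(X^*)^n}$. Lemma 2.1(b) therefore gives $x^k\in\Omega\cap B(y',r_k/3)$ with
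$$d(b^*,\hat N(\Omega,x^k))\le3/k .$$
This proves (3.3), and $Qx^k\to\bar z$. After finitely many terms are discarded, Lemma 3.3 applies to every $x^k$.

A cluster point $\bar a$ satisfies $Q\bar a=\bar z$, so Lemma 3.3 applies to it too. Finally, $Q(\Omega)\subset D$ and $\|Q\|\le1$ imply $Q^*\hat N(D,Q\bar a)\subset\hat N(\Omega,\bar a)$. □

**THEOREM 3.7.** *Let $X$ be Asplund. Assume* (S) *and one of the following conditions:*

(a) *One of the sets is $F$-proper.*

(b) *$\lambda\ge n\varepsilon$, and all but at most one of the sets satisfy $(\mathrm{PS})_F$.*

*Then there exist $\bar a\in\Omega$, $a_i^*\in X^*$, and $b_i^*\in\hat N(A_i,\bar a_i)$ satisfying* (i)–(iv).

*Proof.* By Theorem 3.6 and (Q1), it suffices to find one index $j$ for which $\{x_j^k\}$ has a convergent subsequence. In case (a) this is immediate. In case (b), two components of $b^*$ are nonzero by Lemma 3.3. So $b_j^*\ne0$ for some $A_j$ that satisfies $(\mathrm{PS})_F$, and (3.3) gives the subsequence. □

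*Remark.* With $F=\{0\}$, Theorems 3.5(a) and 3.7(a) are Theorem A. If $\bigcap_iA_i=\emptyset$ and one set is bounded, they also apply to every finite dimensional $F$, since a bounded closed set is then $F$-proper. For $F=X$, case (a) is the compact situation, known in Asplund spaces from [16]. Case (b) gives the following.

**COROLLARY 3.8.** *Let $\gamma_p>0$, and suppose that one of the following holds:*

(a) *$X$ is Asplund, all but at most one of the sets satisfy* (PS), *and $\mathcal N=\hat N$.*

(b) *All but at most one of the sets are bounded, convex, and have property* (α), *and $\mathcal N=N_c$.*

*Then, for any $\eta>0$ and $\sigma\in(0,1)$, there exist $\bar a\in\Omega$ and $x_i^*\in\mathcal N(A_i,\bar a_i)$ such that*
$$\sum_{i=1}^nx_i^*=0,\qquad\|(x_1^*,\dots,x_{n-1}^*)\|=1,$$
$$\sigma g(\bar a)\le\sum_{i<n}\langle x_i^*,\bar a_n-\bar a_i\rangle\le g(\bar a)<\gamma_p+\eta .$$

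*Proof.* Let $0<\theta<1/n$ and choose $a\in\Omega$ with $g(a)<\gamma_p+\theta^2$. Apply Theorem 3.7(b) or 3.5(b) with $F=X$, $\varepsilon=\theta^2$, $\lambda=\theta$, and $\rho=1-\theta$.

By (i), $g(\bar a)<\gamma_p+\theta^2+n\theta$. By (iv), $\sum_ib_i^*=0$. By (ii) and (iii), the number $m:=\|(b_1^*,\dots,b_{n-1}^*)\|$ lies in $(1-\theta,1+\theta)$, and
$$\sum_{i<n}\langle b_i^*,\bar a_n-\bar a_i\rangle\ge(1-2\theta)g(\bar a).$$
Take $x_i^*:=b_i^*/m$ with $\theta$ sufficiently small. □

*Remark.* The translation in (i) cannot be omitted. In the Euclidean plane, consider the segments $[0,1]\times\{0\}$ and $\{(t,1+\theta t):0\le t\le1\}$ with small $\theta>0$. Their midpoints realize the distance up to $\theta/2$. Yet no two relative interior points carry opposite nonzero normals.

## 4. Necessity for convex sets

**THEOREM 4.1.** *Let $\dim X\ge2$, and let $C\ne X$ be a nonempty closed convex set. The following statements are equivalent:*

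(a) *$C$ is bounded and has property* (α).

(b) *For every nonempty closed $A$ with $d(A,C)>0$ and every $\varepsilon>0$, there exist $a\in A$, $c\in C$, and $x^*\in N(C,c)\cap-N_c(A,a)$ such that $\|x^*\|=1$ and*
$$d(A,C)-\varepsilon<\langle x^*,a-c\rangle\le\|a-c\|<d(A,C)+\varepsilon .$$

(c) *For all such $A$ and $\varepsilon$, there exist $a\in A$ and $c\in C$ with $\|a-c\|<d(A,C)+\varepsilon$ and $N(C,c)\cap-N_c(A,a)\ne\{0\}$.*

*If $X$ is Asplund, $N_c$ may be replaced by $\hat N$, and these statements are also equivalent to* (PS) *for $C$.*

The necessity rests on the following construction.

**LEMMA 4.2.** *Let $X$ and $C$ be as in Theorem 4.1, and suppose that* (a) *fails. Then there are a nonempty closed set $A$, a vector $w\ne0$, and $r>0$ such that $d(A,C)=0$, $d(A+\eta w,C)>0$ for all $\eta>0$, and*
$$(C-c)\cap\operatorname{int}T_c(A,a)\ne\emptyset\quad\text{whenever }a\in A,\ c\in C,\ \|a-c\|<r.\tag{4.1}$$
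*If $C$ is bounded, $A$ can be taken bounded.*

*Proof.* The assertion is invariant under translations of $C$.

*Case 1: $C$ is bounded.* There are $f\in X^*$ with $\|f\|=1$ and a maximizing sequence $\{c_k\}\subset C$ for $f$ with no convergent subsequence. We may assume that $\sup_Cf=0$, that $C\subset MB_X$, and that $\|c_k-c_l\|\ge3\delta>0$ for $k\ne l$. Put
$$r:=\frac{\delta^2}{7(\delta+2M)},\qquad R:=2M+3r .$$

A finite dimensional subspace is at distance less than $\delta$ from only finitely many $c_k$, because its bounded subsets are totally bounded. Passing to a subsequence and writing $E_k:=\operatorname{span}\{c_1,\dots,c_k\}$, we may therefore assume that
$$d(c_{k+1},E_k)\ge\delta\quad\text{and}\quad f(c_{k+1})>-4^{-k}r\qquad(k\ge1).\tag{4.2}$$

Let $l\ge k+2$ and $x=(1-t)c_l+tc_{l+1}$ with $t\in[0,1]$. Then $d(x,E_l)\ge t\delta$ and $\|x-c_l\|\le2Mt$, so
$$d(x,E_{l-1})\ge\max\{t\delta,\ \delta-2Mt\}\ge7r.$$
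Since $[c_k,c_{k+1}]\subset E_{l-1}$, the closed convex tubes
$$U_k:=\{x:d(x,[c_k,c_{k+1}])\le3r\}$$
satisfy $d(U_k,U_l)\ge r$ whenever $|k-l|\ge2$. In particular, they form a locally finite family. Define
$$P_k:=\{x\in U_k:f(x)\ge4^{-k}(R+\|x-c_{k+1}\|)\},\qquad A:=\bigcup_{k\ge1}P_k .$$
Each $P_k$ is closed and convex, possibly empty, and $A$ is closed and bounded. As $\|x-c_{k+1}\|\le R$ on $U_k$,
$$\{x\in U_k:f(x)\ge2R\,4^{-k}\}\subset P_k\subset\{x:f(x)\ge R\,4^{-k}\}.\tag{4.3}$$

Choose a unit vector $w$ with $f(w)>1/2$. By (4.2) and (4.3), the point $c_{k+1}+2(2R+r)4^{-k}w$ lies in $P_k$ for large $k$. Hence $A\ne\emptyset$ and $d(A,C)=0$. Since $f>0$ on $A$ and $f\le0$ on $C$, we also have $d(A+\eta w,C)\ge\eta/2$.

To prove (4.1), let $a\in A$ and $c\in C$ with $\|a-c\|<r$. Let $k$ be the least index with $a\in P_k$. Near $a$, the set $A$ coincides with $P_k\cup P_{k+1}$.

Suppose first that $\|a-c_{k+1}\|\le2r$. Then $a\in\operatorname{int}U_{k+1}$ and $f(a)\ge R4^{-k}>2R4^{-k-1}$. By (4.3), $a\in\operatorname{int}P_{k+1}$. So $T_c(A,a)=X$ and (4.1) holds.

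Suppose next that $\|a-c_{k+1}\|>2r$, and put $v:=c_{k+1}-c\in C-c$. Then $\|a+v-c_{k+1}\|<r$, so $a+v$ is interior to both $U_k$ and $U_{k+1}$. Moreover,
$$f(a+v)\ge f(a)+f(c_{k+1})>4^{-k}(R+2r)-4^{-k}r=4^{-k}(R+r).$$
Thus $a+v\in\operatorname{int}P_k$ by the definition of $P_k$, and $a+v\in\operatorname{int}P_{k+1}$ by (4.3). Consequently $x+v'\in P_k\cap P_{k+1}$ for all $x\in A$ near $a$ and all $v'$ near $v$. Such an $x$ belongs to one of these two convex sets, so $x+tv'\in A$ for $t\in[0,1]$. Hence $v\in\operatorname{int}T_c(A,a)$.

*Case 2: $C$ is unbounded.* Since $C\ne X$, after a translation there is $s_0\in X^*\setminus\{0\}$ with $s_0\ge0$ on $C$. By the uniform boundedness principle, the functionals bounded on $C$ form a proper subspace of $X^*$. The subspace $\mathbb Rs_0$ is also proper. Choose $f_0$ outside both, with its sign chosen so that $\sup_Cf_0=\infty$, and put $f:=f_0+s_0$.

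The image under $f$ of the convex set $C\cap\{f_0\ge0\}$ contains an interval $[\tau_0,\infty)$. On this interval the convex function
$$\psi_0(\tau):=\inf\{s_0(x):x\in C,\ f(x)=\tau\}$$
satisfies $0\le\psi_0(\tau)\le\tau$. Its right derivative therefore increases to some $m\in[0,1]$. Put $s:=s_0-mf$ and
$$\psi(\tau):=\psi_0(\tau)-m\tau=\inf\{s(x):x\in C,\ f(x)=\tau\}.$$
Then $\psi$ is convex and nonincreasing, and its right derivative tends to $0$. It has a Lipschitz constant $\ell$ on $[\tau_0+\frac12,\infty)$. As $f$ and $s$ are linearly independent, there is $w$ with $f(w)=0$ and $s(w)=-1$. Define $r:=1/(2\|f\|)$ and
$$\chi(\tau):=\psi(\tau+2)-e^{-\tau},\qquad A:=\{x:f(x)\ge\tau_0+1,\ s(x)\le\chi(f(x))\}.$$
The set $A$ is closed.

For large $\tau$, take $c\in C$ with $f(c)=\tau$ and $s(c)<\psi(\tau)+e^{-\tau}$. Then
$$c+\big(\psi(\tau)-\psi(\tau+2)+2e^{-\tau}\big)w\in A.$$
Letting $\tau\to\infty$ gives $d(A,C)=0$.

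Let $x\in A+\eta w$ and $c\in C$ with $\|x-c\|<r$. Then $f(c)>\tau_0+\frac12$, $s(x)\le\psi(f(x))-\eta$, and $s(c)\ge\psi(f(c))$. Hence $\eta\le(\ell\|f\|+\|s\|)\|x-c\|$. This proves $d(A+\eta w,C)>0$.

Finally, let $a\in A$ and $c\in C$ with $\|a-c\|<r$. Put $\tau:=f(c)$ and
$$\mu:=\psi(\tau+1)-\psi(\tau)+e^{-\tau-1}.$$
The interval $I:=(\tau-\frac12,\tau+1)$ contains $f(a)$. By convexity of $\psi$, every difference quotient of $\chi$ on $I$ is at least $\mu$.

Choose $c'\in C$ with $f(c')=\tau+1$ and $s(c')<\psi(\tau+1)+e^{-\tau-1}$. Then $v:=c'-c$ satisfies $f(v)=1$ and $s(v)<\mu$. Every $v'$ near $v$ satisfies $f(v')>0$ and $s(v')<\mu f(v')$. For such $v'$, for $x\in A$ near $a$, and for small $t>0$, we get $f(x+tv')\ge\tau_0+1$ and
$$s(x+tv')\le\chi(f(x))+t\mu f(v')\le\chi(f(x+tv')).$$
So $x+tv'\in A$, and $v\in\operatorname{int}T_c(A,a)$. □

*Proof of Theorem 4.1.* Corollary 3.8(b), with $A_1=C$ and $A_2=A$, gives (a)⇒(b). The implication (b)⇒(c) is trivial.

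Suppose that (a) fails, and take $A$, $w$, $r$ from Lemma 4.2. Put $A':=A+\eta w$, where $\eta\|w\|=r/4$. Then $0<d(A',C)\le r/4$. Let $a'\in A'$ and $c\in C$ satisfy $\|a'-c\|<d(A',C)+r/2$. Then $\|a'-\eta w-c\|<r$, so (4.1) gives
$$v\in(C-c)\cap\operatorname{int}T_c(A',a').$$
Any $x^*\in N(C,c)\cap-N_c(A',a')$ is nonpositive at $v$ and nonnegative on a neighborhood of $v$. Hence $x^*=0$, and (c) fails.

Now let $X$ be Asplund. Then (a) implies (PS) by Lemma 3.2, and (PS) implies the Fréchet form of (b) by Corollary 3.8(a). The latter implies the Fréchet form of (c), which implies (c) because $\hat N\subset N_c$. □

**COROLLARY 4.3.** *Let $\dim X\ge2$.*

(a) *Statement* (c) *of Theorem 4.1 holds for $C=B_X$ if and only if $X$ is reflexive and has the Kadec–Klee property.*

(b) *If $\dim X=\infty$, then statement* (c) *fails for some bounded closed convex $C$ and some bounded closed $A$.*

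*Proof.* Part (a) follows from Example 2. For (b), take the unit ball of the kernel of a nonzero functional as $C$. It fails property (α), and Lemma 4.2 supplies a bounded $A$. □

*Remark.* The condition in Corollary 4.3(a) is the one in the Lau–Konyagin theorem on density of points having nearest points [11, 13], and sufficiency for balls can also be deduced from [13]. Necessity here requires more than a set without nearest points, since opposite normals must be excluded at *all* almost nearest pairs.

*Remark.* Adjoining copies of $X$ to the pair $A',C$, with $A_n=C$, shows that "all but at most one" in Corollary 3.8 cannot be weakened to "all but at most two" for any $n$. We do not know whether a bounded convex set with property (α) and a disjoint closed set at distance *zero* from it must have opposite nonzero Clarke normals at arbitrarily close points.

## 5. Application to multiobjective optimization

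Let $Y_0$ be a Banach space ordered by a closed convex pointed cone $K_0$, with dual cone $K_0^+$. For $\Phi:X\to Y_0$ and a nonempty closed set $C\subset X$, consider
$$K_0\text{-}\min\ \Phi(x)\quad\text{subject to }x\in C.\tag{5.1}$$
Following [15], a point $c\in C$ is an *$\varepsilon$-Pareto solution* of (5.1) if
$$\operatorname{diam}\big((\Phi(C)+K_0)\cap(\Phi(c)-K_0)\big)<\varepsilon.$$
The multiplier rule of [15, Theorem 4.9] applies to arbitrary closed $C$ and holds up to a small residual. Under additional assumptions the residual can be removed, if the two terms are evaluated at nearby points.

**THEOREM 5.1.** *Let $C$ be bounded and convex with property* (α), *let $\Phi$ be Lipschitz, and let $y^*\in\operatorname{int}K_0^+$. Put $\phi:=y^*\circ\Phi$, and suppose that the constraint is active in the sense that*
$$\inf_{C+\delta B_X}\phi<\inf_C\phi\qquad\forall\delta>0 .$$
*Then, for every $\varepsilon>0$, there are an $\varepsilon$-Pareto solution $c$ of* (5.1) *and $x\in B(c,\varepsilon)$ such that*
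$$0\in\partial_c\phi(x)+N(C,c).\tag{5.2}$$

*Proof.* Let $m:=\inf_C\phi$, and let $\ell$ be a Lipschitz constant of $\phi$. Given $\delta>0$, choose $x_0\in C+\delta B_X$ with $\phi(x_0)<m$, and put $A:=\{x:\phi(x)\le\phi(x_0)\}$. Then $0<d(A,C)\le\delta$. Corollary 3.8(b) gives $x\in A$, $c\in C$, and a nonzero $x^*\in N(C,c)\cap-N_c(A,x)$, with $\|x-c\|<2\delta$.

Since $N_c(A,x)\ne\{0\}$, the point $x$ lies on the boundary of $A$, and so $\phi(x)=\phi(x_0)$. If $0\in\partial_c\phi(x)$, then (5.2) is immediate. Otherwise $N_c(A,x)\subset\mathbb R_+\partial_c\phi(x)$ by [5, Corollary 1 of Theorem 2.4.7]. Then $-x^*\in\mu\,\partial_c\phi(x)$ for some $\mu>0$, which gives (5.2).

As $y^*\in\operatorname{int}K_0^+$, there is $M>0$ with $\|y\|\le M\langle y^*,y\rangle$ for all $y\in K_0$. If $y\in K_0$ and $\Phi(c)-y\in\Phi(C)+K_0$, then
$$\langle y^*,y\rangle\le\phi(c)-m<2\ell\delta.$$
The diameter in the definition of an $\varepsilon$-Pareto solution is thus at most $4M\ell\delta$. It remains to choose $\delta$ with $\max\{2,4M\ell\}\delta<\varepsilon$. □
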